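\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{When Does an Extra Server Reduce the Number of Overlapping Customers in Erlang-A Queues?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether adding a server to an Erlang-A queue reduces the number of customers who overlap with a virtual customer that never abandons. When the abandonment rate $\theta$ exceeds the service rate $\mu$, the extra server shortens the wait but makes the system more crowded. We show that the threshold is $\theta=2\mu$. If $\theta\le 2\mu$, the extra server lowers the number of overlaps in the increasing convex order at every time and staffing level, provided the system starts empty and the arrival rate is positive, bounded, smooth and nondecreasing. If $\theta>2\mu$, the steady state mean is smallest at a finite number of servers, which lies within $1/2+O(1/\lambda)$ of $\lambda/(\theta-\mu)+\theta/(2\mu)$ as the arrival rate $\lambda$ grows. For patience times with a continuous density $f$ and tail $\bar G$, steady state overlaps decrease with staffing at all loads if and only if $f\le\mu(1+\bar G)$.
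\end{abstract}

\section{Introduction}

If a store opens one more register, will you meet fewer people on your next visit? Questions about contacts in service systems became pressing during the COVID-19 pandemic, and they have produced a literature on customer overlaps. Kang et al.\ \cite{kang} build a reproduction number for a service facility from overlapping sojourn times. Palomo and Pender \cite{pp1,pp2} compute overlap distributions in the single server and infinite server queues, and Ko and Xu \cite{koxu} approximate overlap times in a time-varying multi-server queue. More recently, Boxma \cite{boxma} obtains the generating function of the number of overlaps in the $M/G/1$, $M/M/c$ and $G/M/c$ queues, while Newman and Pender \cite{newman} turn overlaps into infection probabilities for a single server.

Abandonment enters this literature with Ko, Pender and Xu \cite{kpx}, who approximate the mean and variance of the number of overlaps of a virtual customer in the Erlang-A queue. They propose the number of servers as one way to control overlaps, and they note that the infinite server queue is a lower bound when nobody abandons. With abandonment, however, it is not clear in which direction this control works. If $\theta>\mu$, a customer leaves the waiting line faster than she leaves a server. An extra server then keeps people in the system longer, so the virtual customer finds more of them on arrival, although she waits less.

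Earlier comparison results for impatient customers concern other quantities, such as the numbers of served and lost customers and the queue length; see Bhattacharya and Ephremides \cite{be}, Armony et al.\ \cite{aps}, and Daw and Pender \cite{dp}. For the Erlang-A queue the usual dividing line is $\theta=\mu$. A hint that overlaps behave differently comes from the steady state fluid limit in \cite[Theorem 3.2]{kpx}. For $c<\lambda/\mu$ servers it equals
\[
\frac{\lambda}{\mu}+\frac{\lambda}{\theta}\log\frac{\lambda}{\mu c}+c+\frac{\lambda-\mu c}{\theta},
\]
and this is increasing in $c$ somewhere in that range exactly when $\theta>2\mu$. The fluid limit is constant for $c\ge\lambda/\mu$, and it does not compare two finite systems or their distributions.

We prove that $2\mu$ is the exact threshold for finite systems. Up to this threshold the comparison holds for every increasing convex cost, and also at finite times under a growing arrival rate. It therefore covers the mean, all higher moments, and the expected number of contacts in excess of any contact tracing capacity. We are not aware of an earlier result on this question.

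\subsection{Main Contributions of the Paper}

Our results all concern a virtual customer who does not abandon.
\begin{itemize}
\item For $\theta\le2\mu$, we prove that an extra server reduces the transient number of overlaps in the increasing convex order, under a nondecreasing arrival rate and a class of initial laws that includes the empty system (Assumption A and Theorem \ref{thm:main}). From an empty start, the infinite server queue remains a lower bound. The constant $2$ cannot be increased.
\item For the steady state $M/M/c+G$ queue with a continuous patience density, we give a necessary and sufficient condition for the same ordering to hold at all arrival rates and staffing levels (Theorem \ref{thm:general}).
\item For $\theta>2\mu$, we show that the steady state mean is unimodal in the number of servers. We find its minimizer up to rounding, and its minimum, with errors of order $1/\lambda$ (Theorem \ref{thm:opt}).
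\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:model} couples the queues with $c$ and $c+1$ servers and proves four inequalities for their joint law. Section \ref{sec:overlap} applies them to the transient number of overlaps, and then treats the steady state and the optimal number of servers. Section \ref{sec:conc} closes with open questions.

\section{The Erlang-A Queueing Model}\label{sec:model}

Customers arrive according to a Poisson process $N$ with a bounded, continuously differentiable rate $\lambda(t)$. They are served in order of arrival by $c\ge1$ exponential servers of rate $\mu>0$, and each waiting customer abandons at rate $\theta>0$. The number in system $Q_c(t)$ is a birth-death process with birth rate $\lambda(t)$ and death rates
\[
d_n=\mu(n\wedge c)+\theta(n-c)^+ .
\]
A hat will denote the corresponding quantity with $c+1$ servers. The two sets of death rates are related by
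\begin{equation}\label{eq:rates}
\hat d_{n+1}=d_n+\mu,\qquad \hat d_n=d_n-\kappa_n,\qquad\text{where }\kappa_n=(\theta-\mu)\mathbf 1\{n>c\}.
\end{equation}
Write $p_n(t)=\Pb(Q_c(t)=n)$. Our transient results use the following assumption.

\medskip
\noindent\textbf{Assumption A.} The rate $\lambda(t)$ is positive and nondecreasing. The systems with $c$ and $c+1$ servers have the same initial law, and it satisfies $d_{n+1}p_{n+1}(0)\le\lambda(0)p_n(0)$ for all $n\ge0$.
\medskip

The initial condition holds for the empty system. It also holds for the steady state of the $c$ server system under any constant arrival rate that is at most $\lambda(0)$. For constant rates it is the classical condition for a birth-death process to increase stochastically in time; see van Doorn \cite{vd}.

\subsection{Coupling Analysis}

Throughout the rest of this section $\theta>\mu$. Consider the Markov chain $(Q,D)$ on $\{0,1,2,\dots\}\times\{0,1\}$ with $D(0)=0$ and transitions
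\[
\begin{array}{ll@{\qquad}ll}
(n,i)\to(n+1,i)&\text{at rate }\lambda(t),&&\\
(n,0)\to(n-1,0)&\text{at rate }\hat d_n,&(n,0)\to(n-1,1)&\text{at rate }\kappa_n,\\
(n,1)\to(n-1,1)&\text{at rate }d_n,&(n,1)\to(n,0)&\text{at rate }\mu .
\end{array}
\]
By \eqref{eq:rates}, $Q$ is a version of $Q_c$ and $Q+D$ is a version of $Q_{c+1}$. Thus $D=1$ means that the extra server has kept one extra customer in the system. Let
\[
r_n=\Pb(Q(t)=n,D(t)=0),\qquad s_n=\Pb(Q(t)=n,D(t)=1),
\]
so that $p_n=r_n+s_n$. Terms with index $-1$ are zero. Define
\[
(\A x)_n=\lambda(t)(x_{n-1}-x_n)+\hat d_{n+1}(x_{n+1}-x_n)
\]
and the net flows
\[
J_n=\lambda p_n-d_{n+1}p_{n+1},\qquad K_n=\lambda r_n-\hat d_{n+1}r_{n+1}.
\]
Using \eqref{eq:rates}, the forward equations become
\begin{equation}\label{eq:fwd}
\dot p_n=J_{n-1}-J_n,\quad
\dot r_n=K_{n-1}-K_n-\kappa_nr_n+\mu s_n,\quad
\dot s_n=(\A s)_n+\kappa_{n+1}p_{n+1}.
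\end{equation}
We will extract inequalities from these equations with a standard maximum principle.

\begin{lemma}\label{lem:max}
Let $x_n(t)$, $n\ge0$, be differentiable and uniformly bounded on $[0,T]$, with $x_n(0)\ge0$. Suppose that
\[
\dot x_n\ge\sum_{m=0}^{n+1}a_{nm}(t)(x_m-x_n)-k_n(t)x_n,
\]
where $a_{nm}\ge0$, $k_n\ge0$ and $a_{n,n+1}\le C(n+1)$. Then $x_n(t)\ge0$ for all $n$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the functions $y_n=x_n+\varepsilon(n+1)e^{(C+1)t}$ satisfy the same inequality strictly. All are positive at time $0$, and all but finitely many are positive throughout $[0,T]$. If one of them vanishes, there is a first time at which some $y_n$ does. At that time every $y_m\ge0$, so the inequality gives $\dot y_n>0$. This is impossible at a first zero. Now let $\varepsilon\to0$.
\end{proof}

The operator $\A$ has the form required by the lemma, with its boundary term $-\lambda x_0$ absorbed in $k_0$. Summing the inequalities in Assumption A gives $\E[Q(0)]<\infty$, so $\E[Q(t)]$ is bounded on $[0,T]$. Hence $np_n(t)$ is uniformly bounded and tends to zero as $n\to\infty$. This supplies the boundedness needed below.

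\begin{proposition}\label{prop:flow}
Suppose that $\theta>\mu$ and Assumption A holds. Then for all $t\ge0$ and $n\ge0$,
\begin{equation}\label{eq:flow}
J_n\ge0,\qquad K_n\ge0,\qquad \mu\sum_{m\ge0}s_m\le(\theta-\mu)\sum_{m>c}r_m .
\end{equation}
\end{proposition}

\begin{proof}
We have $J_n(0)\ge0$ by assumption, and \eqref{eq:fwd} gives
\[
\dot J_n=\dot\lambda p_n+\lambda(J_{n-1}-J_n)+d_{n+1}(J_{n+1}-J_n).
\]
Lemma \ref{lem:max} yields $J_n\ge0$.

Next, $K_n(0)\ge J_n(0)\ge0$, since $r_n(0)=p_n(0)$ and $\hat d_{n+1}\le d_{n+1}$. Moreover,
\begin{align*}
\dot K_n&=\dot\lambda r_n+(\A K)_n-\kappa_n\lambda r_n+\kappa_{n+1}\hat d_{n+1}r_{n+1}+\mu(\lambda s_n-\hat d_{n+1}s_{n+1})\\
&\ge(\A K)_n-(\kappa_n+\mu)K_n+\mu J_n .
\end{align*}
Here we used $\kappa_{n+1}\ge\kappa_n$ and $\lambda s_n-\hat d_{n+1}s_{n+1}\ge J_n-K_n$. Lemma \ref{lem:max} yields $K_n\ge0$.

Finally, put $R_n=\sum_{m\le n}r_m$, $P_n=\sum_{m\le n}p_m$ and $U_n=-\dot R_n$. Summing \eqref{eq:fwd},
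\begin{equation}\label{eq:U}
U_n=K_n+(\theta-\mu)(R_n-R_{n\wedge c})-\mu(P_n-R_n).
\end{equation}
In particular $U_n(0)\ge0$, because $P_n(0)=R_n(0)$. Since $K_n=-(\A R)_n$ and $\dot P_n=-J_n$, differentiation gives
\[
\dot U_n=\dot\lambda r_n+(\A U)_n+(\theta-\mu)(U_{n\wedge c}-U_n)-\mu U_n+\mu J_n .
\]
Lemma \ref{lem:max} yields $U_n\ge0$. Letting $n\to\infty$ in \eqref{eq:U} proves the third inequality.
\end{proof}

The inequality $J_n\ge0$ shows that the initial condition in Assumption A persists in the $c$ server system. The extra server may therefore be opened at any later time.

\subsection{Analysis of the Extra Customer}

The last inequality in \eqref{eq:flow} bounds the total probability that the extra customer is present. To compare distributions, we also need to bound this probability given the queue length.

\begin{proposition}\label{prop:extra}
Suppose that $\mu<\theta\le2\mu$ and Assumption A holds. Let $\ell=\lambda(t)/(\mu c)$. Then for all $t\ge0$ and $n\ge0$,
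\[
s_n(t)\le\min\left\{\frac{\ell}{2},\frac{\ell}{1+\ell}\right\}p_n(t).
\]
\end{proposition}

\begin{proof}
We prove the bound at a fixed time $T$, and put $\Lambda=\lambda(T)$. Let $(b_n)$ be a nondecreasing sequence in $[0,1]$ and let $x_n=b_np_n-s_n$, so that $x_n(0)\ge0$. By \eqref{eq:rates} and \eqref{eq:fwd},
\begin{align*}
\dot x_n-(\A x)_n={}&\lambda p_{n-1}(b_n-b_{n-1})+\mu b_np_n\\
&-p_{n+1}\big[d_{n+1}(b_{n+1}-b_n)+\kappa_{n+1}(1-b_{n+1})\big].
\end{align*}
On $[0,T]$, Proposition \ref{prop:flow} gives $\lambda p_{n-1}\ge d_np_n$ and $d_{n+1}p_{n+1}\le\Lambda p_n$. The right side is therefore at least $p_nB_n$, where
\[
B_n=d_n(b_n-b_{n-1})-\Lambda(b_{n+1}-b_n)+\mu b_n-\frac{\Lambda\kappa_{n+1}}{d_{n+1}}(1-b_{n+1}).
\]
If $B_n\ge0$ for all $n$, Lemma \ref{lem:max} gives $s_n(T)\le b_np_n(T)$. We construct a suitable sequence in two cases.

\medskip
\noindent\textbf{CASE 1}: $\Lambda\ge\mu c$. The minimum in the statement is $\ell/(1+\ell)=\Lambda/(\Lambda+\mu c)$, and we take $b_n$ equal to this constant. Since $\theta\le2\mu$, we have $\kappa_{n+1}/d_{n+1}\le1/c$. Hence $B_n\ge\mu b_n-\Lambda(1-b_n)/c=0$.

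\medskip
\noindent\textbf{CASE 2}: $\Lambda<\mu c$. The minimum is now $\ell/2$. Put $\delta=\mu c-\Lambda$, and for $n\ge c-1$ define
\[
m_n=\sum_{k\ge1}\frac{\Lambda^{k-1}}{d_{n+1}\cdots d_{n+k}},\qquad v_n=1-\delta m_n .
\]
Here $m_n$ is the mean passage time from $n+1$ to $n$ at arrival rate $\Lambda$. The series shows that $m_n$ is decreasing, that $m_n\le1/\delta$, and that
\begin{equation}\label{eq:m}
d_{n+1}m_n=1+\Lambda m_{n+1}.
\end{equation}
Taking $n=c-1$ gives $v_{c-1}=\Lambda v_c/(\mu c)$. We can thus extend $v$ downward by
\[
v_{n-1}=\min\{1,\Lambda/(\mu n)\}\,v_n,\qquad 1\le n\le c .
\]
The resulting sequence is nondecreasing with values in $[0,1]$. Take
\[
b_n=\beta v_n,\qquad \beta=\frac{(\theta-\mu)\Lambda}{\theta\mu c}\le\frac{\ell}{2}.
\]
For $n<c$ we have $\kappa_{n+1}=0$ and
\[
B_n=b_n\big[(\mu n-\Lambda)^+-(\mu n+\mu-\Lambda)^++\mu\big]\ge0 .
\]
For $n\ge c$, two applications of \eqref{eq:m} give
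\[
d_n(v_n-v_{n-1})-\Lambda(v_{n+1}-v_n)=\delta(d_{n+1}-d_n)m_n=\delta\theta m_n .
\]
Using \eqref{eq:m} once more,
\begin{align*}
\frac{d_{n+1}B_n}{\beta}
&=(\theta-\mu)\delta(1+\Lambda m_{n+1})+\mu d_{n+1}-\theta\mu c+(\theta-\mu)\Lambda(1-\delta m_{n+1})\\
&=\mu(d_{n+1}-\mu c)\ge0 .
\end{align*}
Both cases are now established.
\end{proof}

\section{The Number of Overlaps}\label{sec:overlap}

Following \cite{kpx}, a virtual customer arrives at time $t$, waits for a time $W_c(t)$ without abandoning, and has an independent service time $\Ss\sim\mathrm{Exp}(\mu)$. Her number of overlaps is
\[
O_c(t)=Q_c(t)+N\big(t+W_c(t)+\Ss\big)-N(t).
\]
Given that she finds $n$ customers, her wait with $c$ or $c+1$ servers is distributed as
\begin{equation}\label{eq:wait}
T_n=\sum_{j=c}^{n}\mathrm{Exp}(d_j)\qquad\text{or}\qquad
\hat T_n=\sum_{j=c+1}^{n}\mathrm{Exp}(\hat d_j)=\sum_{j=c}^{n-1}\mathrm{Exp}(d_j+\mu),
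\end{equation}
respectively. Empty sums are zero, and the summands are independent of each other and of later arrivals.

We write $X\st Y$ if $\E[\phi(X)]\le\E[\phi(Y)]$ for all nondecreasing $\phi$, and $X\icx Y$ if this holds for all nondecreasing convex $\phi$. For nonnegative integer variables, the second order need only be checked on $\phi(x)=(x-k)^+$ with $k=0,1,2,\dots$

\subsection{The Transient Number of Overlaps}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $c\ge1$ and $t\ge0$.
\begin{enumerate}
\item[(i)] If $\theta\le\mu$ and the two systems have the same initial law, then $O_{c+1}(t)\st O_c(t)$.
\item[(ii)] If $\theta\le2\mu$ and Assumption A holds, then $O_{c+1}(t)\icx O_c(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta\le\mu$, then $\hat d_n\ge d_n$ for every $n$. The usual birth-death coupling gives $Q_{c+1}(t)\le Q_c(t)$, and \eqref{eq:wait} gives $\hat T_m\st T_n$ whenever $m\le n$. This proves (i).

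For (ii) we may assume $\mu<\theta\le2\mu$. Fix $\phi(x)=(x-k)^+$. Put $\Lambda=\lambda(t)$ and $\tilde N(u)=N(t+u)-N(t)$, and define
\begin{align*}
\Phi_n(w)&=\E\big[\phi(n+\tilde N(w+\Ss))\big],\\
\chi_n(w)&=\Phi_{n+1}(w)-\Phi_n(w)=\Pb\big(n+\tilde N(w+\Ss)\ge k\big).
\end{align*}
The function $\chi_n(w)$ is nondecreasing in $n$ and $w$. Also,
\[
\Phi_n'(w)=\E\big[\lambda(t+w+\Ss)\,\mathbf 1\{n+\tilde N(w+\Ss)\ge k\}\big].
\]
Since $\lambda$ is nondecreasing, $\Phi_n$ is convex and
\begin{equation}\label{eq:chi}
\Phi_n'\ge\Lambda\chi_n .
\end{equation}
The coupling of Section \ref{sec:model} gives $\E[\phi(O_c(t))]-\E[\phi(O_{c+1}(t))]=\sum_{n\ge0}\Delta_n$, where
\[
\Delta_n=p_n\E[\Phi_n(T_n)]-r_n\E[\Phi_n(\hat T_n)]-s_n\E[\Phi_{n+1}(\hat T_{n+1})].
\]
We bound these terms in two cases.

\medskip
\noindent\textbf{CASE 1}: $n<c$. All three waits vanish, so
\begin{equation}\label{eq:low}
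\Delta_n=-s_n\chi_n(0)\ge-s_n\chi_c(0).
\end{equation}

\noindent\textbf{CASE 2}: $n\ge c$. With $Z=\hat T_{n+1}$ we can rewrite the term as
\begin{equation}\label{eq:split}
\Delta_n=p_n\E[\Phi_n(T_n)-\Phi_n(Z)]+r_n\E[\Phi_n(Z)-\Phi_n(\hat T_n)]-s_n\E[\chi_n(Z)].
\end{equation}
An $\mathrm{Exp}(d)$ variable is the sum of an $\mathrm{Exp}(d+\mu)$ variable and an independent variable that is $0$ with probability $d/(d+\mu)$ and $\mathrm{Exp}(d)$ otherwise. Hence $T_n$ is distributed as $Z$ plus an independent nonnegative variable with mean
\[
e_n=\sum_{j=c}^n\left(\frac1{d_j}-\frac1{d_j+\mu}\right).
\]
By convexity, the first expectation in \eqref{eq:split} is at least $e_n\E[\Phi_n'(Z)]$. Since $Z$ is $\hat T_n$ plus an independent $\mathrm{Exp}(d_n+\mu)$ variable, integration by parts shows that the second equals $\E[\Phi_n'(Z)]/(d_n+\mu)$. The third is at most $\E[\Phi_n'(Z)]/\Lambda$ by \eqref{eq:chi}. Therefore
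\[
\Delta_n\ge\gamma_n\frac{\E[\Phi_n'(Z)]}{\Lambda},\qquad
\gamma_n=\Lambda e_np_n+\frac{\Lambda r_n}{d_n+\mu}-s_n .
\]

We claim that $\gamma_n\ge0$. The convexity of $1/x$ and the bound $d_{j+1}\le d_j+2\mu$ give
\[
\frac1{d_j}-\frac1{d_j+\mu}\ge\frac12\left(\frac1{d_j}-\frac1{d_{j+1}}\right).
\]
Apply this for $c\le j<n$, and keep half of the term $j=n$. With $\ell=\Lambda/(\mu c)$ and $y=\Lambda/(d_n+\mu)\in[0,\ell]$, we obtain $\Lambda e_n\ge(\ell-y)/2$. Thus
\[
\gamma_n\ge\tfrac12(\ell-y)p_n+y(p_n-s_n)-s_n .
\]
The right side is affine in $y$. Its values at $y=0$ and $y=\ell$ are $\ell p_n/2-s_n$ and $\ell p_n-(1+\ell)s_n$. Both are nonnegative by Proposition \ref{prop:extra}, which proves the claim.

By \eqref{eq:chi}, $\E[\Phi_n'(Z)]/\Lambda\ge\chi_c(0)$. The inequality $K_n\ge0$ says that $\Lambda r_n/(d_n+\mu)\ge r_{n+1}$. Hence
\begin{equation}\label{eq:high}
\Delta_n\ge\gamma_n\chi_c(0)\ge(r_{n+1}-s_n)\chi_c(0).
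\end{equation}

Summing \eqref{eq:low} and \eqref{eq:high} and using the last inequality in \eqref{eq:flow}, we conclude that
\[
\sum_{n\ge0}\Delta_n\ge\chi_c(0)\Big(\sum_{n>c}r_n-\sum_{n\ge0}s_n\Big)
\ge\chi_c(0)\Big(2-\frac\theta\mu\Big)\sum_{n>c}r_n\ge0 .\qedhere
\]
\end{proof}

The infinite server lower bound mentioned in the introduction now extends to queues with abandonment.

\begin{corollary}
Suppose that $\theta\le2\mu$, the arrival rate is positive and nondecreasing, and all systems start empty. Then $O_\infty(t)\icx O_c(t)$ for every $c$ and $t$.
\end{corollary}

\begin{proof}
Assumption A holds at every staffing level, so $O_m(t)\icx O_c(t)$ for $m\ge c$. With common arrivals and service times, $O_m(t)=O_\infty(t)$ as soon as $m>N(t)$. Let $m\to\infty$ and apply Fatou's lemma to $(O_m(t)-k)^+$.
\end{proof}

\begin{remark}[The role of Assumption A]
When $\theta>\mu$, neither the condition on the rate nor the condition on the initial law can simply be dropped. If the system starts empty and $\lambda$ is positive before $t$ and zero afterwards, then $\E[O_{c+1}(t)]-\E[O_c(t)]=\Pb(D(t)=1)>0$. If it starts with $c+1$ customers and $\lambda$ is a small constant, then for fixed $t>0$ the same difference is close to the value of $\Pb(D(t)=1)$ without arrivals, which is again positive.
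\end{remark}

\subsection{The Steady State Number of Overlaps}

We now let $\lambda$ be constant, put $\rho=\lambda/\mu$, and write $Q_c$, $W_c$ and $O_c$ for the steady state variables. In this subsection the patience times are i.i.d.\ with any distribution $G$ that has a continuous density $f$ on $[0,\infty)$. Let $\bar G=1-G$, $H(w)=\int_0^w\bar G(u)\,du$ and $u_n=\rho^n/n!$.

We use the known stationary law of the $M/M/c+G$ queue, due to Baccelli and Hebuterne \cite{bh} for $W_c$ and to Movaghar \cite{mov} for its joint law with $Q_c$; see also Brandt and Brandt \cite{bb}. With $\pi_0=\Pb(Q_c=0)$, it states that $\Pb(Q_c=n,W_c=0)=\pi_0u_n$ for $n<c$, and
\begin{equation}\label{eq:joint}
\Pb(Q_c=c+k,\,W_c\in dw)=\pi_0u_c\,\mu c\,e^{-\mu cw}\frac{(\lambda H(w))^k}{k!}\,dw,\qquad k\ge0,\ w>0 .
\end{equation}
For the Erlang-A queue this follows directly from the birth-death formula, because $T_{c+k}$ has density $d_c\cdots d_{c+k}\,e^{-\mu cw}H(w)^k/k!$.

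It is convenient to spread the atom of $W_c$ over the negative half-line, using the integral form of the Erlang-B formula as in Zeltyn and Mandelbaum \cite{zm}. Set $H(w)=(1-e^{-\mu w})/\mu$ for $w<0$, which makes $H$ concave on $\mathbb R$. For real $x>0$, let $V_x$ have density proportional to $e^{\lambda H(w)-\mu xw}$ on $\mathbb R$. Finally, define
\[
g(w)=w+H(w)-\frac{G(w)}{\mu}\quad\text{for }w\ge0,\qquad g(w)=0\quad\text{for }w<0 .
\]

\begin{proposition}\label{prop:ss}
The wait $W_c$ has the law of $V_c^+$. Given $W_c=w>0$ and $\Ss$, the variable $O_c-c$ is Poisson with mean $\lambda(H(w)+w+\Ss)$. Moreover,
\begin{equation}\label{eq:mean}
\E[O_c]=2\rho+\lambda\E[g(V_c)] .
\end{equation}
\end{proposition}

\begin{proof}
Summing \eqref{eq:joint} over $k$ gives $W_c$ the density $\pi_0u_c\mu c\,e^{\lambda H(w)-\mu cw}$ on $w>0$. The substitution $y=\rho e^{-\mu w}$ gives
\[
u_c\mu c\int_{-\infty}^0e^{\lambda H(w)-\mu cw}\,dw
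=\int_\rho^\infty\frac{y^{c-1}e^{\rho-y}}{(c-1)!}\,dy=\sum_{n<c}u_n,
\]
which proves the first claim. By \eqref{eq:joint}, $Q_c-c$ is Poisson with mean $\lambda H(w)$ given $W_c=w>0$. Later arrivals are independent of it, which proves the second claim.

An ordinary customer who is offered the wait $w$ stays for an expected time $H(w)+\bar G(w)/\mu$. Since Poisson arrivals see time averages, Little's law gives $\E[Q_c]=\lambda\E[H(W_c)+\bar G(W_c)/\mu]$. Substituting this into $\E[O_c]=\E[Q_c]+\lambda\E[W_c]+\rho$ gives \eqref{eq:mean}.
\end{proof}

This representation identifies the patience distributions for which a server always helps.

\begin{theorem}\label{thm:general}
Fix $\mu$ and a patience distribution with a continuous density $f$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $f(w)\le\mu\,(1+\bar G(w))$ for all $w\ge0$.
\item[(b)] $O_{c+1}\icx O_c$ for all $\lambda>0$ and $c\ge1$.
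\item[(c)] $\E[O_{c+1}]\le\E[O_c]$ for all $\lambda>0$ and $c\ge1$.
\end{enumerate}
For exponential patience, condition (a) is $\theta\le2\mu$.
\end{theorem}

\begin{proof}
Assume (a). Then $g'=1+\bar G-f/\mu\ge0$ on $(0,\infty)$, so $g$ is nondecreasing. The variables $V_x$ decrease with $x$ in the likelihood ratio order, so \eqref{eq:mean} gives (c).

To obtain (b) we use a crossing argument of the type introduced by Karlin and Novikoff \cite{kn}. Let $Y_c$ be $Q_c$ plus the number of arrivals during the wait. Then $O_c$ is $Y_c$ plus an independent variable whose law does not depend on $c$. It is therefore enough to prove $Y_{c+1}\icx Y_c$, and we already know that $\E[Y_{c+1}]\le\E[Y_c]$.

Put $\alpha_n=\Pb(Y_c=n)/\pi_0$, $\hat\alpha_n=\Pb(Y_{c+1}=n)/\hat\pi_0$ and $\Gamma(w)=\lambda(w+H(w))$. By \eqref{eq:joint}, $\alpha_n=u_n$ for $n<c$, and
\[
\alpha_{c+j}=u_c\mu c\int_0^\infty e^{-(\lambda+\mu c)w}\frac{\Gamma(w)^j}{j!}\,dw,\qquad j\ge0 .
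\]
Thus $\alpha_n/\hat\alpha_n=1$ for $n<c$, and $\alpha_c/\hat\alpha_c=q$, where $q=\mu c/(\lambda+\mu c)<1$. For $j\ge1$, integration by parts and the identity $u_{c+1}\mu(c+1)=\lambda u_c$ give
\[
\frac{\alpha_{c+j}}{\hat\alpha_{c+j}}=q\int_0^\infty e^{\mu w}\big(1+\bar G(w)\big)\,\nu_j(dw),
\]
where $\nu_j$ is the probability measure with density proportional to $e^{-(\lambda+\mu c+\mu)w}\Gamma(w)^{j-1}$. These measures increase with $j$ in the likelihood ratio order. The integrand equals $2$ at zero, and (a) says precisely that it is nondecreasing. Hence $\alpha_n/\hat\alpha_n$ is nonincreasing for $n\le c$ and nondecreasing for $n\ge c$.

Let $z_n=\Pb(Y_c=n)-\Pb(Y_{c+1}=n)$. It follows that $I=\{n:z_n<0\}$ consists of consecutive integers. If $I$ is empty, the two laws agree. If $I=\{a,a+1,\dots\}$, then $\sum_n nz_n=\sum_n(n-a+\tfrac12)z_n<0$, contrary to the ordering of the means. Otherwise $I=\{a,\dots,b\}$. For $\phi(x)=(x-k)^+$, let $L$ be the affine function that agrees with $\phi$ at $a$ and $b+1$. Then $(\phi(n)-L(n))z_n\ge0$ for every $n$. Since $L$ has nonnegative slope,
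\[
\sum_n\phi(n)z_n\ge\sum_nL(n)z_n\ge0 .
\]
This proves (b), and (b) clearly implies (c).

Finally, suppose that (a) fails. Then $f>\mu(1+\bar G)$ on an open interval in $(0,\infty)$. Choose $w_1<w_2$ in it, so that $g(w_1)>g(w_2)$ and $\bar G(w_1)>\bar G(w_2)>0$. Let $c_i=\lceil\rho\bar G(w_i)\rceil$. The density of $V_{c_i}$ is proportional to
\[
\exp\big\{\lambda\,[H(w)-\bar G(w_i)w]-\varepsilon\mu w\big\}\qquad\text{for some }\varepsilon\in[0,1).
\]
The function in square brackets is concave and has its unique maximum at $w_i$. Laplace's method gives $\E|V_{c_i}-w_i|\to0$ as $\lambda\to\infty$. Since $g$ is continuous and $|g(w)|\le2|w|+1/\mu$, we get $\E[g(V_{c_i})]\to g(w_i)$. For large $\lambda$ we then have $c_1>c_2$ and $\E[O_{c_1}]>\E[O_{c_2}]$, so (c) fails.
\end{proof}

\begin{remark}[The constant $2$]
The derivative $g'(0+)=1+1-\theta/\mu$ explains the threshold. A short delay exposes the virtual customer to more arrivals, and it also keeps the other customers in the system longer. These effects contribute $1$ each. The delay also causes abandonments at rate $\theta$, and each one removes a service of mean length $1/\mu$. An ordinary customer, who may herself abandon, has mean overlap $2\E[Q_c]$, and for her the threshold is $\theta=\mu$.
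\end{remark}

\subsection{The Number of Servers that Minimizes Overlaps}

We return to exponential patience and describe what happens above the threshold.

\begin{theorem}\label{thm:opt}
Consider the steady state Erlang-A queue with $\theta>2\mu$, and let $M(x)=2\rho+\lambda\E[g(V_x)]$, so that $\E[O_c]=M(c)$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$ there is a finite $x_\lambda>0$ such that $M$ is strictly decreasing on $(0,x_\lambda]$ and strictly increasing on $[x_\lambda,\infty)$, with limit $2\lambda/\mu$. In particular, $\E[O_c]<\E[O_{c+1}]<2\lambda/\mu$ for all $c\ge x_\lambda$.
\item[(ii)] Let $c^*$ be any positive integer that minimizes $\E[O_c]$. As $\lambda\to\infty$ with $\mu$ and $\theta$ fixed,
\begin{gather*}
\left|c^*-\frac{\lambda}{\theta-\mu}-\frac{\theta}{2\mu}\right|\le\frac12+O(1/\lambda),\\
\E[O_{c^*}]=\frac\lambda\mu+\frac\lambda\theta\left(2+\log\frac{\theta-\mu}{\mu}\right)+\frac{\theta-\mu}{2\mu}+O(1/\lambda).
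\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $w\ge0$ we have
\begin{equation}\label{eq:gexp}
H(w)=\frac{1-e^{-\theta w}}{\theta},\qquad g(w)=w-\Big(\frac1\mu-\frac1\theta\Big)(1-e^{-\theta w}).
\end{equation}
Since $g'(0+)=2-\theta/\mu<0$, the function $g$ is zero, then decreasing, and then increasing to infinity. Every set $\{g<y\}$ is therefore an interval, and we can use a variation diminishing argument as in Karlin \cite{karlin}. With $V=V_x$ and $h=g-\E[g(V)]$,
\[
M'(x)=-\lambda\mu\,\E[h(V)V],\qquad M''(x)=\lambda\mu^2\,\E\big[h(V)(V-\E[V])^2\big].
\]
Suppose that $M'(x)=0$. Then $h(V)$ is orthogonal to every affine function of $V$. The interval $\{h<0\}$ is neither empty nor $\mathbb R$, since $h(V)$ is nonconstant with mean zero. It is not a half-line with endpoint $a$, since then $\E[h(V)(V-a)]\ne0$. So it is a bounded interval $(a,b)$, and
\[
M''(x)=\lambda\mu^2\,\E[h(V)(V-a)(V-b)]>0 .
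\]
Every critical point is thus a strict local minimum, so there is at most one.

As $x\to0$, $V_x\to\infty$ in probability, and hence $M(x)\to\infty$. As $x\to\infty$,
\[
\int_0^\infty g(w)e^{\lambda H(w)-\mu xw}\,dw\sim\frac{2-\theta/\mu}{(\mu x)^2}<0,
\]
while the normalizing integral of $V_x$ tends to infinity. Thus $M(x)$ approaches $2\rho$ from below. It follows that $M$ attains a minimum, which proves (i).

(ii) Fix $\varepsilon>0$ and suppose that $\varepsilon\le x/\rho\le1-\varepsilon$. Let $\tilde H$ and $\tilde g$ be given by the formulas \eqref{eq:gexp} on all of $\mathbb R$, and let $\tilde V$ have density proportional to $e^{\lambda\tilde H(w)-\mu xw}$. Then $(\lambda/\theta)e^{-\theta\tilde V}$ has the gamma distribution with shape $\mu x/\theta$ and scale $1$. Writing $\psi$ for the digamma function, we find that $2\rho+\lambda\E[\tilde g(\tilde V)]$ equals
\[
F(x)=2\rho+\frac\lambda\theta\left(\log\frac\lambda\theta-\psi\Big(\frac{\mu x}{\theta}\Big)\right)-\Big(\frac1\mu-\frac1\theta\Big)(\lambda-\mu x).
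\]
In particular $\E[\tilde g(\tilde V)]=O(1)$.

Both $\E[g(V_x)]$ and $\E[\tilde g(\tilde V)]$ are ratios of integrals, and the corresponding integrands agree on $w>0$. On $w<0$, both unnormalized densities are at most $e^{\varepsilon\lambda w}$, and $|\tilde g(w)|\le Ce^{\theta|w|}$. This half-line therefore contributes $O(1)$ to each integral. Now choose $w_0>0$ with $e^{-2\theta w_0}\ge1-\varepsilon/2$. On $[w_0,2w_0]$ we have $\lambda H(w)-\mu xw\ge\varepsilon\lambda w_0/2$, so both denominators grow exponentially in $\lambda$. Hence, for some $\eta>0$ and uniformly in this range of $x$,
\begin{equation}\label{eq:exp}
M(x)=F(x)+O(e^{-\eta\lambda}).
\end{equation}

The function $F$ is strictly convex, with
\[
F'(x)=1-\frac\mu\theta-\frac{\lambda\mu}{\theta^2}\,\psi^{(1)}\Big(\frac{\mu x}{\theta}\Big).
\]
The expansion $1/\psi^{(1)}(a)=a-\tfrac12+O(1/a)$ places the zero of $F'$ at
\[
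x^*=\frac{\lambda}{\theta-\mu}+\frac{\theta}{2\mu}+O(1/\lambda).
\]
Since $x^*/\rho\to\mu/(\theta-\mu)\in(0,1)$, the estimate \eqref{eq:exp} applies near $x^*$. There $F''$ is positive and of exact order $1/\lambda$, and $F'''=O(1/\lambda^2)$. So for integers $c$ with $|c-x^*|\le3$,
\[
M(c+1)-M(c)=F''(x^*)\left(c+\tfrac12-x^*\right)+O(1/\lambda^2).
\]
These differences change sign within this range, so by (i) the minimizer lies there. The conditions $M(c^*+1)\ge M(c^*)$ and $M(c^*-1)\ge M(c^*)$ then give $|c^*-x^*|\le\tfrac12+O(1/\lambda)$. Finally, $M(c^*)=F(x^*)+O(1/\lambda)$, and $\psi(a)=\log(a-\tfrac12)+O(1/a^2)$ yields the stated value.
\end{proof}

We can now show that both constants in Theorem \ref{thm:main} are best possible.

\begin{corollary}
Let $\lambda>0$ be constant and let the systems start empty. If $\theta>\mu$, then for every $c$ the order $O_{c+1}(t)\st O_c(t)$ fails for all large $t$. If $\theta>2\mu$ and $c\ge x_\lambda$, then $\E[O_{c+1}(t)]>\E[O_c(t)]$ for all large $t$.
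\end{corollary}

\begin{proof}
The law of $Q_c(t)$ converges to its steady state and is dominated by a Poisson law with mean $\lambda/\mu$. Hence the law and the mean of $O_c(t)$ converge to those of $O_c$. The second claim now follows from Theorem \ref{thm:opt}. For the first, note that $\Pb(O_c=0)=\pi_0\mu/(\lambda+\mu)$, where $1/\pi_0=\sum_{n\ge0}\lambda^n/(d_1\cdots d_n)$. By \eqref{eq:rates}, $\hat\pi_0<\pi_0$ when $\theta>\mu$. Thus $\Pb(O_{c+1}>0)>\Pb(O_c>0)$.
\end{proof}

\begin{remark}[$M/M/\infty$ system]
The infinite server queue has mean overlap $2\lambda/\mu$, so it is no longer a lower bound when $\theta>2\mu$. For example, if $\theta=5\mu$ and $\lambda$ is large, then $c^*\approx\rho/4$ and $\E[O_{c^*}]\approx1.68\rho$. This saving has a price, because the fraction of customers who abandon at $c^*$ is asymptotically at least $(\theta-2\mu)/(\theta-\mu)$. A design that minimizes overlaps alone will therefore understaff a large system with very impatient customers. The examples of \cite{kpx} with $\mu=1$ and $\theta=2$ lie exactly on the threshold.
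\end{remark}

\section{Conclusion}\label{sec:conc}

We have found three regimes for the effect of an extra server on the overlaps of a virtual customer in the Erlang-A queue. For $\theta\le\mu$, overlaps decrease stochastically. For $\mu<\theta\le2\mu$, the stochastic order can fail, but overlaps decrease in the increasing convex order, both in steady state and at all times under Assumption A. For $\theta>2\mu$, the steady state mean is minimized by a finite number of servers, which is asymptotic to $\lambda/(\theta-\mu)$.

Several questions remain open. Our transient proof uses the birth-death structure, and we do not know whether the condition $f\le\mu(1+\bar G)$ also suffices at finite times for general patience. It would also be useful to know how the threshold depends on the service distribution, and whether it persists for overlaps averaged over the cycle of a periodic arrival rate.

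\end{document}
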